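\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\title{The Exact Convergence Rate for Generic Non-Convex\\ Bilevel Optimisation Problems Observed in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth bilevel problems on a box, with no convexity at either level. Derivatives of the objectives are observed along an adaptively chosen path, in Brownian noise of known non-degenerate covariance. Our results hold under a regularity assumption which, subject to confining boundary conditions, is open and dense. We prove that the locally minimax expected excess cost after time $T$ is $(W+o(1))\sqrt{\log T/T}$, and that one algorithm attains it at every regular problem. The constant $W$ is positive exactly when the lower level has several global minimisers at the solution. This occurs on a non-empty open set of problems, and $W$ is then the value of a transport problem between these minimisers. When second derivatives are observed, we also prove a $\sqrt T$ central limit theorem for an estimator of the global solution, with a matching lower bound on the mean squared error. The results concern observation time rather than computation.
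\end{abstract}

\section{Introduction}

Bilevel optimisation models a decision whose consequences are determined by a second optimisation problem. It arises in contract design (Mirrlees, 1999), in hyperparameter selection and meta-learning (Franceschi et al., 2018), and in joint estimation and sensor placement (Sharrock \& Kantas, 2020). The problems studied here are
\begin{equation}
\min_{x\in X}\ \Phi(x)=\min_{y\in S(x)}f(x,y),\qquad\text{where}\quad S(x)=\argmin_{y\in Y}g(x,y). \label{eq:bilevel}
\end{equation}
The sets $X\subset\R^{d_1}$ and $Y\subset\R^{d_2}$ are compact boxes. The objectives $f$ and $g$ are smooth, possibly non-convex, and known only through noisy observations. We call the elements of $S(x)$ \emph{best responses}.

Much is known when $g(x,\cdot)$ is strongly convex. One can then apply two-timescale stochastic approximation to the surrogate gradient $\bar\nabla_xf=\nabla_xf-\nabla^2_{xy}g[\nabla^2_{yy}g]^{-1}\nabla_yf$ (Ghadimi \& Wang, 2018; Hong et al., 2020). Sharrock (2022), whose work is our starting point, gives a central limit theorem for this method in continuous time. Discrete-time results include Mokkadem \& Pelletier (2006), Hu et al. (2024) and Han et al. (2024). Sharp complexity bounds for finding stationary points are also available (Gu et al., 2026; Pan \& Yang, 2026).

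Without lower-level convexity, \eqref{eq:bilevel} is in the worst case as hard as minimising a lower semicontinuous function (Bolte et al., 2025). Positive results use second-order stationarity at the lower level (Zhang et al., 2026), a manifold of best responses (Masiha et al., 2026), or the structure of particular applications (Xiao \& Chen, 2024). A basic obstacle was identified by Mirrlees (1999). The upper level may push $x$ to a point at which distant best responses \emph{tie}. At such a solution $\Phi$ is discontinuous and $\bar\nabla_xf\neq0$, so it is not even an equilibrium of the two-timescale method. Ties survive small perturbations of the problem. Their generic structure for scalar $x$ is studied by Jongen \& Shikhman (2012) and Ke et al. (2022). In finite games, Bai et al. (2021) show that near-ties can prevent the optimal value from being learned.

We determine how quickly a generic problem \eqref{eq:bilevel} can be solved globally from observations in Brownian noise. The regular problems defined in Section~\ref{sec:generic} are open and dense among confining problems (Theorem~\ref{thm:generic}). At each regular problem, the best expected excess cost attainable locally uniformly is
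\[
\E\big[\Phi(\hat x_T)-\min\Phi\big]=(W+o(1))\sqrt{\log T/T}
\]
(Theorem~\ref{thm:rate}). Without ties $W=0$, and a polynomially faster rate is attained. Suppose instead that there is one tie, and that only gradients are observed, with independent noise at the two levels. Then $W$ is the Lagrange multiplier of the tie, multiplied by the geodesic distance between the two best responses in the metric defined by the noise. The constant thus depends on the noise far from the solution, and an optimal algorithm must spend a positive fraction of its time away from both best responses. When second derivatives are observed, we also estimate the global solution at rate $\sqrt T$, with a Gaussian limit and optimal mean squared error (Theorem~\ref{thm:clt}).

To our knowledge, these are the first exact asymptotic bounds for stochastic bilevel problems with tied best responses. The closest optimality theory is that of Duchi \& Ruan (2021) and Davis et al. (2024), where the constraints are known and the bound depends only on the problem near its solution. Several of our tools are classical. The optimality conditions at a tie go back to Mirrlees (1999). Estimating a difference of values along a geodesic appears in path sampling (Gelman \& Meng, 1998). The dualities between design, flows and transport are due to Elfving (1952), Beckmann (1952) and Bouchitt\'e \& Buttazzo (2001). We also use Le Cam's one-step correction (van der Vaart, 1998), a change of measure in the manner of Lai \& Robbins (1985), and the van Trees argument (Gill \& Levit, 1995).

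\section{Non-Convex Bilevel Optimisation in Continuous Time}

\subsection{The Observation Model}

Write $Z=X\times Y$, $z=(x,y)$ and $d=d_1+d_2$. A \emph{problem} is a pair $\theta=(f,g)\in\mathcal U:=C^\infty(Z)^2$. Its objective $\Phi_\theta$ is bounded and lower semicontinuous, and the \emph{excess cost} is $\Ex_\theta(x)=\Phi_\theta(x)-\min\Phi_\theta$.

Fix a set $I$ with $\{1\}\subset I\subset\{0,1,2\}$. Let $\D\theta(z)\in\R^n$ list the partial derivatives of $f$ and $g$ whose orders lie in $I$. Thus gradients are always observed, while values and Hessians are optional. An algorithm chooses queries $z_t\in Z$ and observes
\begin{equation}
\dd h_t=\D\theta(z_t)\,\dd t+\Gamma(z_t)^{1/2}\,\dd w_t,\qquad 0\le t\le T, \label{eq:obs}
\end{equation}
where $w$ is a standard Brownian motion and $\Gamma$ is known, continuous and positive definite. Unlike Sharrock (2022), we observe the derivatives separately, because $\bar\nabla_xf$ is undefined where $\nabla^2_{yy}g$ is singular.

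Formally, an algorithm consists of a filtered probability space with measure $\PP$ and Brownian motion $B$, a progressively measurable process $(z_t)$, and an output measurable at time $T$. We put $\dd h_t=\Gamma(z_t)^{1/2}\dd B_t$, and let $\PP_\theta$ be the Girsanov transform under which \eqref{eq:obs} holds. This includes all randomised non-anticipating rules. Write $q_u=(\D u)^T\Gamma^{-1}\D u$ for $u=(u^f,u^g)\in\mathcal U$. Then
\begin{equation}
\log\frac{\dd\PP_{\theta+u}}{\dd\PP_\theta}=M_T(u)-\frac12\int_0^Tq_u(z_t)\,\dd t,\qquad M_T(u)=\int_0^T\langle(\Gamma^{-1/2}\D u)(z_t),\dd w_t\rangle. \label{eq:girsanov}
\end{equation}

\subsection{The Algorithm}

Suppose that the preferred response $y_0$ ties with $y_1,\dots,y_m$ at the solution. Let $\xi=(x,y_0,\dots,y_m,\lambda,v)$, with $\lambda\in\R^m$ and $v\in\R^{d_2}$, and write $z_j=(x,y_j)$. The optimality conditions are $K(\xi;\theta)=0$, where
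\begin{equation}
K(\xi;\theta)=\nabla_\xi\Big[f(z_0)+\langle v,\nabla_yg(z_0)\rangle+\sum_{j=1}^m\lambda_j\big(g(z_0)-g(z_j)\big)\Big]. \label{eq:K}
\end{equation}
This map is linear in $\theta$. We will need two linear functionals of $u\in\mathcal U$: the gaps between the responses, and the Newton correction associated with a matrix $P$. They are
\[
G_\xi u=\big(u^g(z_0)-u^g(z_j)\big)_{j=1}^m,\qquad \Psi_{\xi,P}\,u=\text{the $z_0$-component of }-PK(\xi;u).
\]

A \emph{sweep} for a linear map $\Lambda:\mathcal U\to\R^\ell$ is a Borel map $\zeta:[0,1]\to Z$, together with weights $\omega\in L^2([0,1];\R^{n\times\ell})$, such that
\[
\int_0^1\omega_s^T\,\D u(\zeta_s)\,\dd s=\Lambda u\qquad\text{for all }u\in\mathcal U.
\]
Its \emph{covariance} is $\Sigma=\int_0^1\omega_s^T\Gamma(\zeta_s)\omega_s\,\dd s$. To run it for time $\tau$, query $z_t=\zeta_{t/\tau}$ and compute $\tau^{-1}\int_0^\tau\omega_{t/\tau}^T\dd h_t$. The result has law $\mathcal N(\Lambda\theta,\Sigma/\tau)$.

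There are two \emph{elementary} sweeps. Resting at a point measures any observed derivative there, and integrating the gradient along a segment measures a difference of values. Sweeps for $\Lambda_1$ and $\Lambda_2$ can also be concatenated with time shares $\alpha$ and $1-\alpha$. This gives a sweep for $\Lambda_1+\Lambda_2$ with covariance $\Sigma_1/\alpha+\Sigma_2/(1-\alpha)$.

The algorithm has three stages. Each of the first two receives time $T/(2\log T)$, divided equally among its measurements. The third receives $T'=T-T/\log T$.

\paragraph{Stage 1: search.} Measure $\nabla\theta$ on a regular grid of $Z$ whose mesh is of order $T^{-1/(4d)}$. In a fixed enumeration of pairs of rational polynomials, take the first $\tilde\theta$ with $\|\tilde\theta\|_{C^4}\le\log T$ whose gradient is within $T^{-1/4}$ of every measurement. Solve the problem $\tilde\theta$. If it is regular, its solution, ties and multipliers determine $m$ and a zero $\xi^0$ of $K(\cdot\,;\tilde\theta)$. Put $P=[\nabla_\xi K(\xi^0;\tilde\theta)]^{-1}$.

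\paragraph{Stage 2: stochastic Newton iteration.} Perform $13d$ steps of
\[
\xi^{k+1}=\xi^k-P\hat K(\xi^k),
\]
where $\hat K(\xi)$ measures $K(\xi;\theta)$ by elementary sweeps. The only second derivative in $K$ is $\nabla^2g(z_0)(0,v)$. If $2\notin I$, replace it by
\[
\frac{\nabla g(x,y_0+\delta v)-\nabla g(x,y_0-\delta v)}{2\delta},\qquad \delta=T^{-1/6}.
\]
Round the last iterate to multiples of $1/T$, and call it $\bar\xi$. Finally, obtain a measurement $\hat A$ of the matrix with rows $\nabla_xg(\bar z_0)-\nabla_xg(\bar z_j)$, $1\le j\le m$.

\paragraph{Stage 3a: minimising the cost.} If $m=0$, return $\bar x$. Otherwise, choose a sweep for $G_{\bar\xi}$ which minimises $\sum_j\bar\lambda_j\Sigma_{jj}^{1/2}$ to within $1/T$. Run it to obtain $\hat c$, and return
\begin{equation}
\hat x_T=\bar x-\hat A^T(\hat A\hat A^T)^{-1}(\hat c+b),\qquad b_j=\sqrt{\Sigma_{jj}\log T/T'}+T^{-1/2}. \label{eq:output}
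\end{equation}
The margins $b_j$ are intended to keep $\hat x_T$ on the favourable side of each discontinuity.

\paragraph{Stage 3b: estimating the solution.} This alternative to Stage 3a requires $2\in I$. Choose a sweep for $\Psi_{\bar\xi,P}$ which minimises $\tr\Sigma$ to within $1/T$. Run it, add the result to $\bar z_0$, and return the sum $\hat z_T$.

\medskip
Outputs are projected onto $X$ or $Z$. If any step is undefined, the algorithm returns a fixed point of the box. The pair $(\tilde\theta,\bar\xi)$ takes countably many values, so the choices above raise no questions of measurability.

\subsection{Applications}\label{sec:examples}

The following two model problems show how ties arise.

\subsubsection{A Follower with Two Competing Responses}
This is a polynomial version of the example of Mirrlees (1999). On $Z=[-2,2]^2$, let
\[
f(x,y)=(x-1)^2-y,\qquad g(x,y)=\tfrac14(y^2-1)^2+xy.
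\]
For $x>0$ the best response is below $-1$, so $\Phi(x)>1$. For $x<0$ it lies in $[1,1+|x|/2]$, so $\Phi(x)\ge3|x|/2$. Hence $x^*=0$, where $\Phi=0$ and the responses $\pm1$ tie. Here $\bar\nabla_xf(0,1)=-3/2$, and the multiplier is $3/4$. For $I=\{1\}$ and $\Gamma=\sigma^2\mathrm{Id}$, our results give the optimal excess cost $(\frac32\sigma+o(1))\sqrt{\log T/T}$.

\subsubsection{Selection among Several Designs}
Let $X=[-1,1]^{d_1}$ and $0\le m\le d_1$. Let $V\ge0$ be smooth, with non-degenerate zeros at interior points $y_0,\dots,y_m$ of $Y$ and no others. For $j\ge1$, let $\varphi_j:Y\to[0,1]$ be a bump function equal to one near $y_j$. Take their supports to be disjoint and to exclude $y_0$. Choose $a\in\R^{d_1}$ with $|a|=1/4$ and $a_1,\dots,a_m>0$, and put
\[
f=|x-a|^2+\frac14\sum_{j=1}^m\varphi_j(y),\qquad g=NV(y)-\sum_{j=1}^mx_j\varphi_j(y).
\]
For large $N$, all best responses are among the $y_j$, and $y_0\in S(x)$ exactly when $x_1,\dots,x_m\le0$. The solution is $x^*=(0,\dots,0,a_{m+1},\dots,a_{d_1})$. It has $m$ ties, with multipliers $2a_j$.

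\section{Main Results}

We first show that our assumptions are generic. We then treat almost sure convergence, the optimal rate, and the central limit theorem.

\subsection{Genericity}\label{sec:generic}

\begin{assumption}\label{ass:one}
The function $f$ has a unique minimiser $z_0^*=(x^*,y_0^*)$ on the graph of $S$. The set $S(x^*)=\{y_0^*,\dots,y_m^*\}$ is finite. Each $z_j^*=(x^*,y_j^*)$ is interior to $Z$ and satisfies $\nabla^2_{yy}g(z_j^*)\succ0$.
\end{assumption}

Each $y_j^*$ then extends to a smooth branch $y_j(x)$ of local minimisers. Near $x^*$, define
\[
F(x)=f(x,y_0(x)),\qquad c_j(x)=g(x,y_0(x))-g(x,y_j(x)),\quad 1\le j\le m.
\]

\begin{assumption}\label{ass:two}
The vectors $\nabla c_j(x^*)$ are linearly independent. There are $\lambda_j>0$ such that $F+\sum_j\lambda_jc_j$ is stationary at $x^*$, and its Hessian there is positive definite on the orthogonal complement of these vectors.
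\end{assumption}

A problem satisfying both assumptions is \emph{regular, with $m$ ties}. With $v^*=-[\nabla^2_{yy}g]^{-1}\nabla_yf(z_0^*)$, these data form a zero $\xi^*=\xi^*(\theta)$ of \eqref{eq:K}. We write $J=\nabla_\xi K(\xi^*;\theta)$.

\begin{lemma}\label{lem:stable}
Let $\theta$ be regular. Then $J$ is invertible. There are a closed ball $U$ about $x^*$, constants $\Delta,\rho,\mu>0$, and a $C^3$-neighbourhood of $\theta$ in which every $\theta'$ is regular with $m$ ties and has the following properties. Primes mark the objects associated with $\theta'$.
\begin{itemize}
\item[(i)] The map $\theta'\mapsto\xi^*(\theta')$ is $C^1$ for the $C^3$ norm. Its derivative at $\theta$ is $u\mapsto-J^{-1}K(\xi^*;u)$.
\item[(ii)] If $x\in U$ and $c'(x)\le0$, then $\Phi_{\theta'}(x)=F'(x)$ and
\begin{equation}
\Ex_{\theta'}(x)\ge\sum_j\big(\lambda_j'-\rho|c_j'(x)|\big)|c_j'(x)|+\mu|x-x^*(\theta')|^2, \label{eq:growth}
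\end{equation}
where every term is non-negative. If all $c_j'(x)<0$, the best response is unique.
\item[(iii)] At every other $x\in X$, we have $\Ex_{\theta'}(x)\ge\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $H_j=\nabla^2_{yy}g(z_j^*)$. The block of $J$ in the variables $(y_0,v,y_1,\dots,y_m)$ is the direct sum of $\left(\begin{smallmatrix}*&H_0\\H_0&0\end{smallmatrix}\right)$ and the matrices $-\lambda_jH_j$, so it is invertible. Eliminating these variables through their stationarity equations reduces the Lagrangian in \eqref{eq:K} to $F+\sum_j\lambda_jc_j$. The Schur complement is therefore the Hessian of this function in $(x,\lambda)$, which is invertible by Assumption~\ref{ass:two}. Thus $J$ is invertible. The implicit function theorem gives a zero $\xi^*(\theta')$ with property (i). We must check that it is the global solution.

Choose small disjoint closed balls $V_j$ about $y_j^*$, and then a small ball $U$, with three properties. First, $\nabla^2_{yy}g\succ0$ on each $U\times V_j$. Second, $y_j(x)$ is interior to $V_j$ and $S(x)\subset\bigcup_j\operatorname{int}V_j$ for $x\in U$. Third, $\max_{U\times V_0}f<\min_{U\times V_j}f$ for $j\ge1$. These properties persist for nearby $\theta'$. Hence, on $U$, the set $S'(x)$ consists of some of the $y_j'(x)$, and contains $y_0'(x)$ exactly when $c'(x)\le0$. In that case $\Phi_{\theta'}(x)=F'(x)$.

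For large $\rho$, the function $F+\sum_j\lambda_jc_j+\rho|c|^2$ has a positive definite Hessian at $x^*$. The functions $F',c'$ depend continuously in $C^2$ on $\theta'\in C^3$. After shrinking $U$ and the neighbourhood, the corresponding primed function is uniformly strongly convex on $U$, and $\rho|c_j'|\le\lambda_j'$ there. It is stationary at $x^*(\theta')$, where $c'=0$. This gives \eqref{eq:growth} with $F'(x)-F'(x^*(\theta'))$ on the left.

Finally, $F'(x^*(\theta'))\to\min\Phi_\theta$ as $\theta'\to\theta$. If $x\in U$ and some $c_j'(x)>0$, the third property keeps $\Phi_{\theta'}(x)$ above this value by a fixed amount. Limits of best responses are best responses, so
\[
\liminf_{\theta'\to\theta}\ \inf_{X\setminus U}\Phi_{\theta'}\ \ge\ \min_{X\setminus\operatorname{int}U}\Phi_\theta\ >\ \min\Phi_\theta .
\]
This proves global optimality and uniqueness, and with them (ii) and (iii).
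\end{proof}

Call a problem \emph{confining} if $S(x)\subset\operatorname{int}Y$ for all $x$, and $\min_{\partial X\times Y}f>\min_x\max_yf$. These conditions are open in the uniform norm, and force every solution into the interior of $Z$. They are used only in the next theorem.

\begin{theorem}\label{thm:generic}
Among confining problems, the regular problems are open in the $C^3$ norm and dense in the $C^\infty$ topology. For each $0\le m\le d_1$, those with $m$ ties form a non-empty open set.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:stable} gives openness, and the second example of Section~\ref{sec:examples} gives non-emptiness after an affine change of $x$. It remains to prove density. We use the parametric transversality theorem: if a smooth family of maps is jointly a submersion, then almost every member is transverse to a given submanifold (Hirsch, 1976, Chapter 3).

\emph{Step 1: perturbing $g$.} Consider interior configurations $(x,y_0,\dots,y_m)$ with distinct $y_j$. For $r=(r_0,\dots,r_m)$, let $\mathcal M_{m,r}$ be the set on which the values $g(z_j)$ agree and, for each $j$,
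\[
\nabla_yg(z_j)=0,\qquad \dim\ker\nabla^2_{yy}g(z_j)=r_j,\qquad \nabla^3_{yyy}g(z_j)\text{ vanishes on this kernel}.
\]
In the space of $(m+1)$-tuples of $3$-jets in $y$, these conditions define a submanifold of codimension $m+(m+1)d_2+\sum_j[\binom{r_j+1}2+\binom{r_j+2}3]$. Polynomials in $y$ of a fixed, sufficiently high degree realise arbitrary $3$-jets at any $d_1+2$ distinct points. Add an arbitrarily small such polynomial to $g$, chosen so that transversality holds for all $m\le d_1+1$ and all $r$. Then $\mathcal M_{m,r}$ is a manifold of dimension
\begin{equation}
d_1-m-\sum_{j=0}^m\Big[\binom{r_j+1}2+\binom{r_j+2}3\Big], \label{eq:dim}
\end{equation}
and is empty if this number is negative. At an interior minimiser, the cubic term vanishes on the kernel of the Hessian. Any list of distinct best responses to an interior $x$ therefore lies in some $\mathcal M_{m,r}$. In particular, $|S(x)|\le d_1+1$.

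\emph{Step 2: a necessary condition.} At a point of $\mathcal M_{m,r}$, let $k_1,\dots,k_{r_0}$ be an orthonormal basis of the kernel of $H=\nabla^2_{yy}g(z_0)$. Let $\mathcal L\subset\R^d$ be spanned by
\[
\nabla_z\partial_{y^i}g(z_0),\qquad \big(\nabla_xg(z_0)-\nabla_xg(z_j),\,0\big),\qquad \nabla_z\big(k_a^T\nabla^2_{yy}g\,k_{a'}\big)(z_0),
\]
where $i\le d_2$, $1\le j\le m$ and $a\le a'$. These are the differentials of some of the local defining equations of $\mathcal M_{m,r}$. By transversality they are independent, so $\dim\mathcal L=d_2+m+\binom{r_0+1}2$.

Suppose that $z_0$ minimises $f$ on the graph of $S$, and that $S(x)=\{y_0,\dots,y_m\}$. We claim that $\nabla f(z_0)\in\mathcal L$. If not, we may prescribe independently the inner products of a direction with $\nabla f(z_0)$ and with the vectors above. There is then a smooth curve $z(t)=(x(t),y(t))$ in $\{\nabla_yg=0\}$, starting at $z_0$, with the following derivatives at $t=0$. The derivative of $f(z(t))$ is negative. The derivative of $g(x(t),y_j)-g(z(t))$ is $1$ for each $j\ge1$. The derivative $\dot H$ of $\nabla^2_{yy}g(z(t))$ restricts to the identity form on $\ker H$.

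We show that $y(t)\in S(x(t))$ for small $t>0$, which contradicts optimality. Let $D_t(s)=g(x(t),y(t)+s)-g(z(t))$. Both $D_t$ and its gradient vanish at $s=0$, so
\[
D_t(s)=D_0(s)+t\big[\tfrac12s^T\dot Hs+O(|s|^3+t|s|^2)\big].
\]
Take $s$ and $t$ small. If $s/|s|$ is close to $\ker H$, the bracket is positive and $D_0(s)\ge0$. In the remaining directions, $D_0(s)$ exceeds a fixed multiple of $|s|^2$ and dominates. Hence $g(x(t),y)\ge g(z(t))$ for $y$ in a fixed neighbourhood of $y_0$. For $y$ near $y_j$, $j\ge1$, the difference $g(x(t),y)-g(z(t))$ is non-negative at $t=0$ and has positive derivative. For all other $y$, it is bounded away from zero at $t=0$. The claim follows.

\emph{Step 3: perturbing $f$.} Replace $f$ by $f_a=f+\langle a,z\rangle$, with $a\in\R^d$ small. The spaces $\mathcal L$ form a vector bundle over $\mathcal M_{m,r}$. By Step 2, a solution for $f_a$ can have type $(m,r)$ only if $a$ lies in the image of this bundle under
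\[
\Theta:(x,y_0,\dots,y_m,l)\mapsto l-\nabla f(z_0).
\]
By \eqref{eq:dim}, the bundle has total dimension less than $d$ unless $r=0$. Thus, for almost every $a$, all solutions have $r=0$.

When $r=0$, the bundle has dimension $d$. Its base is locally $\{x:c(x)=0\}$, and the $\nabla c_j$ are independent. Write $l=-\nabla_z\langle v,\nabla_yg\rangle-\sum_j\lambda_j(\nabla c_j,0)$. The equation $\Theta=a$ determines $v$, and then reduces to $\nabla F_a+\sum_j\lambda_j\nabla c_j=0$. By Sard's theorem, almost every $a$ is a regular value of $\Theta$ and lies outside the images of the hypersurfaces $\{\lambda_j=0\}$. For such $a$, the multipliers are non-zero, and the Hessian of $F_a+\sum_j\lambda_jc_j$ is non-singular on $\ker\nabla c$. A solution locally minimises $F_a$ subject to $c\le0$. The usual first- and second-order necessary conditions therefore give Assumption~\ref{ass:two}.

Lastly, the minimum of $f_a$ on the graph of $S$ is concave in $a$, and each minimiser is a supergradient. This function is differentiable almost everywhere, so the minimiser is unique for almost every $a$.
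\end{proof}

\subsection{Almost Sure Convergence}

Set $\beta=1/(13d)$. Let $e_T=T^{-1/2}(\log T)^{3/2}$ if $2\in I$, and $e_T=T^{-1/3}(\log T)^{3/2}$ otherwise. In both cases $e_T^2=o(T^{-1/2})$. To obtain locally uniform statements, we let the true problem depend on $T$.

\begin{lemma}\label{lem:alg}
Let $\theta$ be regular, and run the algorithm on problems $\theta_T\to\theta$ in $C^4$. Here $\xi^*,F,c,\lambda$ refer to $\theta_T$. There is an event $\Omega_T$ of probability $1-O(T^{-2})$, determined by Stages 1 and 2, on which the algorithm finds the correct $m$ and, after relabelling $y_1,\dots,y_m$,
\begin{equation}
P\to J^{-1},\qquad|\bar\xi-\xi^*|=O(e_T),\qquad|\bar\xi-PK(\bar\xi;\theta_T)-\xi^*|=O(T^{-\beta}e_T) \label{eq:pilot}
\end{equation}
uniformly. In Stage 3a, let $\eta=\hat c-G_{\bar\xi}\theta_T$. Outside a further event of probability at most $2mT^{-1/2}$, the output has a unique best response, $|\hat x_T-x^*|=O(e_T)$, and
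\begin{equation}
\Ex_{\theta_T}(\hat x_T)=\sum_j\lambda_j(b_j+\eta_j)+O(e_T^2). \label{eq:expansion}
\end{equation}
\end{lemma}

\begin{proof}
Stages 1 and 2 make $O(T^{1/4})$ measurements, each conditionally Gaussian. Let $\Omega_T$ be the event that no error exceeds $\log T$ standard deviations. It has the stated probability, and we work on it with $T$ large.

The errors in Stage 1 are $o(T^{-1/4})$. Since rational polynomials are dense in $C^4$, the pair $\tilde\theta$ exists. The function $\phi=\nabla(\tilde\theta-\theta_T)$ satisfies $\|\phi\|_{C^3}=O(\log T)$ and $\|\phi\|_\infty=O(T^{-1/(4d)}\log T)$. The interpolation inequality $\|\phi\|_{C^2}\le C\|\phi\|_\infty^{1/3}\|\phi\|_{C^3}^{2/3}$ gives $\|\phi\|_{C^2}=O(T^{-\beta})$. Additive constants do not affect the solution. By Lemma~\ref{lem:stable}, $\tilde\theta$ is regular with $m$ ties, and $|\xi^0-\xi^*|=O(T^{-\beta})$. Also $P\to J^{-1}$.

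The $C^4$ bound on $\theta_T$ makes $\nabla_\xi K(\cdot\,;\theta_T)$ locally Lipschitz, uniformly in $T$. Therefore $\mathrm{Id}-P\nabla_\xi K(\xi;\theta_T)=O(T^{-\beta})$ whenever $|\xi-\xi^*|=O(T^{-\beta})$. For such $\xi$,
\[
|\xi-PK(\xi;\theta_T)-\xi^*|\le CT^{-\beta}|\xi-\xi^*|.
\]
Each measurement of $K$ has error $O(e_T)$. Indeed, the elementary sweeps have error $O(T^{-1/2}(\log T)^{3/2})$, and the central difference multiplies this by $O(1/\delta)$ and adds a bias $O(\delta^2)$. After $1/\beta$ steps we obtain \eqref{eq:pilot}.

The rest is immediate from Lemma~\ref{lem:stable} if $m=0$, so let $m\ge1$. The $\bar\lambda_j$ are bounded above and away from zero. Comparison with straight segments shows that the covariance $\Sigma$ in Stage 3a is bounded. Conditionally on the first two stages, $\eta\sim\mathcal N(0,\Sigma/T')$. Outside an event of probability at most $2mT^{-1/2}$, we thus have $|\eta_j|\le b_j-T^{-1/2}$ for every $j$.

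Since $g(\bar x,\cdot)$ is stationary at $y_j(\bar x)$, and $\bar y_j-y_j(\bar x)=O(e_T)$,
\[
\hat c=c(\bar x)+\eta+O(e_T^2),\qquad\hat A=\nabla c(\bar x)+O(e_T).
\]
The quantities $c(\bar x)$, $\eta$ and $b$ are all $O(e_T)$, and hence so is the step in \eqref{eq:output}. Taylor's formula gives
\[
c(\hat x_T)=c(\bar x)+\hat A(\hat x_T-\bar x)+O(e_T^2)=-b-\eta+O(e_T^2)<0.
\]
By Lemma~\ref{lem:stable}(ii), the best response is unique and $\Phi_{\theta_T}(\hat x_T)=F(\hat x_T)$. Stationarity of $F+\sum_j\lambda_jc_j$ at $x^*$ now gives \eqref{eq:expansion}.
\end{proof}

\begin{theorem}\label{thm:as}
Let $\theta$ satisfy Assumptions \ref{ass:one} and \ref{ass:two}. Run Stages 1, 2 and 3a successively with horizons $4,8,16,\dots$, and let $x_t$ be the latest output at time $t$. Almost surely, $x_t\to x^*$, $\Phi(x_t)\to\min\Phi$, and $S(x_t)$ is eventually a single point, which converges to $y_0^*$.
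\end{theorem}

\begin{proof}
The exceptional probabilities in Lemma~\ref{lem:alg} are summable along $T=2^k$. Apply the Borel--Cantelli lemma.
\end{proof}

\subsection{Convergence Rate}

For a regular problem, write $G=G_{\xi^*}$, with components $G_j$, and define
\begin{equation}
W=\inf\Big\{\sum_{j=1}^m\lambda_j\Sigma_{jj}^{1/2}:\ \Sigma\text{ is the covariance of a sweep for }G\Big\},\qquad r_T=\sqrt{\frac{\log T}T}. \label{eq:W}
\end{equation}
When $m=0$, we set $W=0$. We first check that the available covariances are stable under errors in $\xi^*$.

\begin{lemma}\label{lem:cont}
Let $\theta$ be regular, $\xi_k\to\xi^*$ and $P_k\to J^{-1}$. Sweeps for $G$ with bounded covariances $\Sigma_k$ can be converted into sweeps for $G_{\xi_k}$ with covariances $\Sigma_k+o(1)$, and conversely. If $2\in I$, the same holds for $\Psi_{\xi^*,J^{-1}}$ and $\Psi_{\xi_k,P_k}$.
\end{lemma}

\begin{proof}
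Take bump functions $\varphi_j$, equal to one near $z_j^*$, with disjoint supports in $\operatorname{int}Z$. Let $z_{j,k}$ be the points of $\xi_k$, and put $\chi_k(z)=z+\sum_j\varphi_j(z)(z_{j,k}-z_j^*)$. For large $k$, this is a diffeomorphism of $Z$, and $\chi_k^{\pm1}\to\mathrm{id}$ smoothly. By the chain rule, $\D(u\circ\chi_k)=R_k\,(\D u)\circ\chi_k$ for matrices $R_k(z)$ tending uniformly to the identity. Since $G_{\xi_k}u=G(u\circ\chi_k)$, we may replace a sweep $(\zeta,\omega)$ by $(\chi_k\circ\zeta,R_k(\zeta)^T\omega)$. The covariance changes by $o(1)$, as $\Gamma$ is uniformly continuous and uniformly positive definite. For the converse, use $\chi_k^{-1}$.

Now let $\Xi_ku$ list $G_{\xi_k}u$ and the first and second derivatives of $u$ at the $z_{j,k}$. Define $\Xi$ likewise at $\xi^*$. Since $\chi_k$ is a translation near each $z_j^*$, we have $\Xi_ku=\Xi(u\circ\chi_k)$. The two Newton corrections have the form $Q\Xi$ and $Q_k\Xi_k$, for matrices $Q_k\to Q$. The construction above passes between $Q\Xi$ and $Q\Xi_k$. Elementary sweeps measure $\pm(Q_k-Q)\Xi_k$ with covariance $o(1)$. Concatenate them with a time share which tends to zero sufficiently slowly.
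\end{proof}

\begin{theorem}\label{thm:rate}
Let $\theta$ satisfy Assumptions \ref{ass:one} and \ref{ass:two}. Then $W>0$ if and only if $m\ge1$, and the following hold.
\begin{itemize}
\item[(a)] For any $\theta_T\to\theta$ in $C^4$, the output \eqref{eq:output} satisfies
\[
\E_{\theta_T}\Ex_{\theta_T}(\hat x_T)=(W+o(1))\,r_T.
\]
If $m=0$, the left side is $O(e_T^2)$.
\item[(b)] Let $0<\varepsilon<W$. There are $\kappa,C,T_0>0$ and a finite set $\mathcal V\subset\mathcal U$ such that, for $T\ge T_0$, every algorithm satisfies
\begin{equation}
\PP_\theta\big(\Ex_\theta(\hat x_T)\le(W-\varepsilon)r_T\big)\le\frac C{\log T}+CT^{1/2-\kappa}\max_{u\in\mathcal V}\E_{\theta+r_Tu}\Ex_{\theta+r_Tu}(\hat x_T). \label{eq:lower}
\end{equation}
\item[(c)] The local minimax risk $\mathcal R_T(\delta)=\inf_{\mathrm{alg}}\sup_{\|\theta'-\theta\|_{C^4}\le\delta}\E_{\theta'}\Ex_{\theta'}(\hat x_T)$ satisfies
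\[
\lim_{\delta\downarrow0}\liminf_{T\to\infty}\frac{\mathcal R_T(\delta)}{r_T}=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac{\mathcal R_T(\delta)}{r_T}=W.
\]
\end{itemize}
\end{theorem}

Part (b) says more than the minimax bound. An algorithm which improves on $W$ at the single problem $\theta$ has a polynomially worse rate at nearby problems.

\begin{proof}
For any sweep for $G$, the Cauchy--Schwarz inequality gives
\begin{equation}
|G_ju|\le\Sigma_{jj}^{1/2}\|q_u\|_\infty^{1/2}. \label{eq:cs}
\end{equation}
Taking $u$ with $G_1u\ne0$ shows that $W>0$ when $m\ge1$.

\emph{Part (a).} By \eqref{eq:pilot} and Lemma~\ref{lem:cont}, $\sum_j\lambda_jb_j=(W+o(1))r_T$ uniformly on $\Omega_T$. Also $\E[|\eta|\mathbf 1_{\Omega_T}]=O(T^{-1/2})$. The excess cost is bounded, so the exceptional events in Lemma~\ref{lem:alg} contribute $O(mT^{-1/2}+T^{-2})$. Both claims follow from \eqref{eq:expansion}.

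\emph{Part (b), Step 1: alternatives for every allocation of time.} For a probability measure $\nu$ on $Z$, let
\[
s_j(\nu)=\sup\Big\{G_ju:\int q_u\,\dd\nu<1\Big\}\in[0,\infty].
\]
We claim that $\sum_j\lambda_js_j(\nu)\ge W$. We may suppose that each $s_j(\nu)$ is finite. The Riesz representation theorem then gives $a_j\in L^2(\nu;\R^n)$, of norm at most $s_j(\nu)$, with $G_ju=\int\langle a_j,\Gamma^{-1/2}\D u\rangle\,\dd\nu$. Choose a Borel map $\zeta$ which pushes Lebesgue measure to $\nu$. The weights $(\Gamma^{-1/2}a_j)\circ\zeta$ form a sweep with $\Sigma_{jj}\le s_j(\nu)^2$, which proves the claim.

Call a tuple $(u_1,\dots,u_m)$ \emph{admissible} if $\sum_j\lambda_jG_ju_j>W-\varepsilon/2$. As the admissible tuple and $\kappa\in(0,1/4)$ vary, the weakly open sets
\[
\Big\{\nu:\max_j\int q_{u_j}\dd\nu<1-4\kappa\Big\}
\]
cover the compact space of probability measures on $Z$. Take a finite subcover, and its smallest $\kappa$. Let $\mathcal V$ contain all entries of its tuples. These choices do not depend on the algorithm or on $T$.

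\emph{Step 2: a small excess cost implies failure at an alternative.} Let $\mathcal A$ be the event on the left of \eqref{eq:lower}, and let $\nu_T=T^{-1}\int_0^T\delta_{z_t}\dd t$. All $o(1)$ terms below are deterministic and independent of the algorithm. On $\mathcal A$, for large $T$, Lemma~\ref{lem:stable} gives $\hat x_T\in U$ and $c(\hat x_T)\le0$. By \eqref{eq:growth},
\[
\hat x_T-x^*=o(1),\qquad\sum_j\lambda_j|c_j(\hat x_T)|\le(W-\varepsilon+o(1))r_T.
\]
Write $c^u$ for the gap functions of $\theta+r_Tu$. For $u\in\mathcal V$, the envelope theorem gives
\[
c_j^u(\hat x_T)=c_j(\hat x_T)+r_T(G_ju+o(1)).
\]
Choose a tuple of the subcover whose open set contains $\nu_T$. Admissibility implies
\[
\sum_j\lambda_jc_j^{u_j}(\hat x_T)\ge(\varepsilon/2-o(1))r_T>0.
\]
Some term is positive, so Lemma~\ref{lem:stable}(iii) applies to the corresponding alternative. Thus $\mathcal A\subset\bigcup_{u\in\mathcal V}\mathcal A_u$, where
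\[
\mathcal A_u=\Big\{\Ex_{\theta+r_Tu}(\hat x_T)\ge\Delta,\ \int q_u\,\dd\nu_T\le1-4\kappa\Big\}.
\]

\emph{Step 3: change of measure.} We have $\E_\theta[r_T^2M_T(u)^2]\le\|q_u\|_\infty\log T$. Hence $r_TM_T(u)\ge-\kappa\log T$ outside an event of probability $O(1/\log T)$. When this inequality and $\mathcal A_u$ both hold, \eqref{eq:girsanov} gives
\[
\frac{\dd\PP_{\theta+r_Tu}}{\dd\PP_\theta}\ge T^{-\kappa-(1-4\kappa)/2}=T^{\kappa-1/2}.
\]
Therefore $\PP_\theta(\mathcal A_u)\le O(1/\log T)+T^{1/2-\kappa}\PP_{\theta+r_Tu}(\mathcal A_u)$. Markov's inequality and a union bound give \eqref{eq:lower}.

\emph{Part (c).} The upper bound follows from (a) by a diagonal argument. For the lower bound, we may assume $m\ge1$. Fix $\delta>0$, and consider algorithms whose maximal risk on the $\delta$-ball is $O(r_T)$ along a sequence of horizons. The alternatives eventually lie in this ball, so the right side of \eqref{eq:lower} tends to zero. The risk at $\theta$ is then at least $(W-\varepsilon-o(1))r_T$, for every $\varepsilon>0$.
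\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} does not depend on the optimistic convention in \eqref{eq:bilevel}. Any other rule for breaking ties can only increase the cost. At a regular problem it leaves the infimum unchanged, since $x^*$ is a limit of points with $c<0$. It also leaves \eqref{eq:expansion} unchanged, since the best response there is unique.
\end{remark}

\begin{remark}\label{rem:away}
Suppose that $m\ge1$ and $0\notin I$. Consider an algorithm whose queries concentrate at the best responses, in the sense that $\nu_T(O)\to1$ in $\PP_\theta$-probability for every neighbourhood $O$ of $\{z_0^*,\dots,z_m^*\}$. It cannot have risk $O(r_T)$ along every $\theta_T\to\theta$. To see this, take every $u_j=(0,N\varphi_0)$, with $\varphi_0$ as in Lemma~\ref{lem:cont}. Then $\int q_{u_j}\dd\nu_T\to0$ in probability. Steps 2 and 3 apply with $W$ replaced by $N\sum_j\lambda_j$, and $N$ is arbitrary.
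\end{remark}

We now identify $W$. For a linear map $\Lambda:\mathcal U\to\R^\ell$ which admits a sweep, define the Kantorovich--Rubinstein type norm
\[
\|\Lambda\|_*=\sup\Big\{\sum_{i=1}^\ell\Lambda_iu_i:\ \sum_{i=1}^\ell q_{u_i}(z)\le1\text{ for all }z\in Z\Big\}.
\]

\begin{proposition}\label{prop:transport}
The least value of $\tr\Sigma$ over sweeps for $\Lambda$ is $\|\Lambda\|_*^2$. It is attained by a sweep for which $\tr(\omega_s^T\Gamma(\zeta_s)\omega_s)$ is constant in $s$. At a regular problem with $m\ge1$,
\begin{equation}
W=\inf\Big\{\big\|(\lambda_jp_j^{-1/2}G_j)_{j=1}^m\big\|_*:\ p_j>0,\ \sum_jp_j=1\Big\}. \label{eq:dual}
\end{equation}
Suppose further that $I=\{1\}$ and $\Gamma=\operatorname{diag}(\Gamma_f,\Gamma_g)$. Let $L_j$ be the infimum of $\int(\dot z^T\Gamma_g(z)\dot z)^{1/2}$ over Lipschitz paths in $Z$ from $z_j^*$ to $z_0^*$. Then
\begin{equation}
\sum_j\lambda_jL_j\ \le\ W\ \le\ \Big(\sum_j(\lambda_jL_j)^{2/3}\Big)^{3/2}\le\ \sqrt m\sum_j\lambda_jL_j. \label{eq:geodesic}
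\end{equation}
In particular, $W=\lambda_1L_1$ when $m=1$.
\end{proposition}

The left side of \eqref{eq:geodesic} is the Wasserstein-$1$ distance between $\sum_j\lambda_j\delta_{z_j^*}$ and $(\sum_j\lambda_j)\delta_{z_0^*}$ in the noise metric.

\begin{proof}
Cauchy--Schwarz gives $\|\Lambda\|_*^2\le\tr\Sigma$. Conversely, consider $(\Gamma^{-1/2}\D u_i)_i\mapsto\sum_i\Lambda_iu_i$. This functional has norm $\|\Lambda\|_*$ on a subspace of $C(Z;\R^{n\times\ell})$, where matrices carry the Frobenius norm. By the Hahn--Banach and Riesz theorems, it is represented by $a\,\dd\nu$, where $\nu$ is a probability measure and $|a|=\|\Lambda\|_*$. Choose $\zeta$ with law $\nu$, and set $\omega=(\Gamma^{-1/2}a)\circ\zeta$. This is the required sweep. Formula \eqref{eq:dual} follows from the identity $(\sum_j\lambda_j\Sigma_{jj}^{1/2})^2=\inf_p\sum_j\lambda_j^2\Sigma_{jj}/p_j$.

For \eqref{eq:geodesic}, traverse a nearly minimising path at constant speed, and use its velocity as the weight on $\nabla g$. This measures $G_j$ with variance arbitrarily close to $L_j^2$. Time shares proportional to $(\lambda_jL_j)^{2/3}$ give the middle bound, and H\"older's inequality gives the last.

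For the first bound, the distance $\phi$ from $z_j^*$ is Lipschitz, and $\nabla\phi^T\Gamma_g^{-1}\nabla\phi\le1$ almost everywhere. Compose it with a slight contraction towards the centre of $Z$, and mollify. Since $\Gamma_g$ is uniformly continuous, this gives smooth $u=(0,u^g)$ with $q_u\le1+o(1)$ and $G_ju=L_j+o(1)$. Now apply \eqref{eq:cs}.
\end{proof}

\subsection{Central Limit Theorem}

The logarithm in Theorem~\ref{thm:rate} pays for staying on the correct side of a discontinuity. It disappears if the aim is to locate the solution. Write $\Psi=\Psi_{\xi^*,J^{-1}}$, which by Lemma~\ref{lem:stable} is the derivative of $\theta\mapsto z_0^*(\theta)$.

\begin{theorem}\label{thm:clt}
Let $\theta$ satisfy Assumptions \ref{ass:one} and \ref{ass:two}, and let $2\in I$. All sweeps for $\Psi$ of least trace have the same covariance $\Sigma^*$. For any $\theta_T\to\theta$ in $C^4$, the output of Stage 3b satisfies
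\[
\sqrt T\big(\hat z_T-z_0^*(\theta_T)\big)\Rightarrow\mathcal N(0,\Sigma^*),\qquad T\,\E_{\theta_T}|\hat z_T-z_0^*(\theta_T)|^2\to\|\Psi\|_*^2.
\]
Conversely, for every family of algorithms and every sufficiently small $\delta>0$,
\[
\liminf_{T\to\infty}\ T\sup_{\|\theta'-\theta\|_{C^4}\le\delta}\E_{\theta'}|\hat z_T-z_0^*(\theta')|^2\ge\|\Psi\|_*^2.
\]
\end{theorem}

\begin{proof}
Take two sweeps for $\Psi$, with covariances $\Sigma_1$ and $\Sigma_2$. Put $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$ and $D=(\Sigma_1-\Sigma_2)/2$. Run each for time $1/2$, with results $Y_1$ and $Y_2$. For any $\alpha>0$, the combination $\frac12(Y_1+Y_2)-\frac\alpha2D(Y_1-Y_2)$ defines another sweep for $\Psi$. Its covariance is $\bar\Sigma-2\alpha D^2+\alpha^2D\bar\Sigma D$. Taking $\alpha=1/\tr\bar\Sigma$ and using Proposition~\ref{prop:transport}, we find
\[
\tr D^2\le\tr\bar\Sigma\,\big(\tr\bar\Sigma-\|\Psi\|_*^2\big).
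\]
Thus $\Sigma^*$ is unique, and every minimising sequence of covariances converges to it.

By \eqref{eq:pilot} and Lemma~\ref{lem:cont}, the covariance $\Sigma$ chosen in Stage 3b tends to $\Sigma^*$ uniformly on $\Omega_T$. On that event, the error before projection is conditionally Gaussian, with covariance $\Sigma/T'$ and mean $O(T^{-\beta}e_T)=o(T^{-1/2})$. Projection cannot increase the error, and is inactive with probability tending to one. The complement of $\Omega_T$ contributes $O(T^{-2})$ to the mean squared error. Both limits follow.

For the converse, take $u_1,\dots,u_d$ with $\sum_iq_{u_i}\le1$. Put $\theta_a=\theta+\sum_ia_iu_i$ and $\psi(a)=z_0^*(\theta_a)$. Then $\psi$ is $C^1$ near zero, and $\operatorname{div}\psi(0)=\sum_i\Psi_iu_i$. Let $\pi$ be a smooth density supported near zero, with $\mathcal I=\int|\nabla\pi|^2/\pi<\infty$. The likelihood $\varrho_a=\dd\PP_{\theta_a}/\dd\PP$ is the exponential of a quadratic in $a$. Integration by parts gives
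\[
\int\langle\hat z_T-\psi(a),\nabla_a(\pi\varrho_a)\rangle\,\dd a=\int(\operatorname{div}\psi)\,\pi\varrho_a\,\dd a.
\]
Under the joint law of $a$ and the observations, the score $\nabla\log\pi+(M_T(u_i))_i$ has second moment at most $\mathcal I+T$. Taking expectations and applying Cauchy--Schwarz,
\[
\int\E_{\theta_a}|\hat z_T-\psi(a)|^2\,\pi(a)\,\dd a\ge\frac{\big(\int(\operatorname{div}\psi)\,\pi\,\dd a\big)^2}{T+\mathcal I}.
\]
Let $T\to\infty$, shrink the support of $\pi$, and take the supremum over $(u_i)$.
\end{proof}

\begin{remark}\label{rem:discrete}
Theorems \ref{thm:rate} and \ref{thm:clt} hold with the same constants for $T$ discrete queries, each returning $\mathcal N(\D\theta(z),\Gamma(z))$. The lower bounds already cover such algorithms. For the upper bounds, replace the segment integrals in Stage 2 by Riemann sums, at an error $O(\log T/T)$. If $0\in I$, fit the additive constants of $\tilde\theta$ by one more measurement. Then $\|\D(\tilde\theta-\theta_T)\|_\infty=O(T^{-\beta})$.

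In Stage 3, Proposition~\ref{prop:transport} supplies a nearly optimal sweep with uniformly bounded weights for the relevant functional $\Lambda$. Draw independent uniform $s_i$, query $\zeta_{s_i}$ to obtain $Y_i$, and use
\[
\Lambda\tilde\theta+\frac1{\lfloor T'\rfloor}\sum_{i\le T'}\omega_{s_i}^T\big(Y_i-\D\tilde\theta(\zeta_{s_i})\big).
\]
Given the $s_i$, this is Gaussian. By Hoeffding's inequality, with probability $1-O(T^{-2})$, its conditional bias is $O(T^{-1/2-\beta}\log T)=o(T^{-1/2})$ and its conditional covariance is $(\Sigma+o(1))/T'$. Use this covariance in the margins. The bias is absorbed by their term $T^{-1/2}$, and is negligible in Theorem~\ref{thm:clt}.
\end{remark}

\section{Discussion}

At a tie, the solution is fixed by a comparison between distant best responses. This comparison determines the optimal excess cost. Observing values or Hessians may reduce the constant $W$, but cannot improve the rate $\sqrt{\log T/T}$. Without values, the comparison must be made by integrating derivatives between the responses, and Remark~\ref{rem:away} shows that tracking all of them is not enough. Sharrock (2022) asks what is gained by working in continuous time. For the problems and losses considered here, Remark~\ref{rem:discrete} shows that there is no gain in the leading constants.

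The results have several limitations. They are asymptotic, and uniform only locally in the problem. Stage 1 uses a grid search and solves a polynomial bilevel problem globally, so we make no claim of computational efficiency. It would be useful to find a single-loop recursion with the same guarantees. When there are no ties and Hessians are not observed, we obtain only the upper bound $O(T^{-2/3}\log^3T)$. We have also not treated active lower-level constraints, or observations driven by an additional Markov process, as in online sensor placement. In the latter setting the queries can affect the process being observed, and the appropriate analogue of \eqref{eq:W} remains to be found.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bai, Y., Jin, C., Wang, H., and Xiong, C. Sample-efficient learning of Stackelberg equilibria in general-sum games. \emph{NeurIPS}, 2021.

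Beckmann, M. A continuous model of transportation. \emph{Econometrica}, 20, 1952.

Bolte, J., Le, Q.-T., Pauwels, E., and Vaiter, S. Geometric and computational hardness of bilevel programming. \emph{Mathematical Programming}, 2025.

Bouchitt\'e, G. and Buttazzo, G. Characterization of optimal shapes and masses through Monge--Kantorovich equation. \emph{Journal of the European Mathematical Society}, 3, 2001.

Davis, D., Drusvyatskiy, D., and Jiang, L. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Annals of Statistics}, 52, 2024.

Duchi, J. C. and Ruan, F. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49, 2021.

Elfving, G. Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics}, 23, 1952.

Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., and Pontil, M. Bilevel programming for hyperparameter optimization and meta-learning. \emph{ICML}, 2018.

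Gelman, A. and Meng, X.-L. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statistical Science}, 13, 1998.

Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

Gu, Z., Wu, Q., and Yang, J. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

Han, Y., Li, X., Liang, J., and Zhang, Z. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070, 2024.

Hirsch, M. W. \emph{Differential Topology}. Springer, 1976.

Hong, M., Wai, H.-T., Wang, Z., and Yang, Z. A two-timescale framework for bilevel optimization: complexity analysis and application to actor-critic. arXiv:2007.05170, 2020.

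Hu, J., Doshi, V., and Eun, D. Y. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. arXiv:2401.09339, 2024.

Jongen, H. Th. and Shikhman, V. Bilevel optimization: on the structure of the feasible set. \emph{Mathematical Programming}, 136, 2012.

Ke, R., Yao, W., Ye, J. J., and Zhang, J. Generic property of the partial calmness condition for bilevel programming problems. \emph{SIAM Journal on Optimization}, 32, 2022.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.

Masiha, S., Shen, Z., Kiyavash, N., and He, N. Select-then-differentiate: solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209, 2026.

Mirrlees, J. A. The theory of moral hazard and unobservable behaviour: Part I. \emph{Review of Economic Studies}, 66, 1999.

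Mokkadem, A. and Pelletier, M. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Annals of Applied Probability}, 16, 2006.

Pan, L. and Yang, J. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

Sharrock, L. Two-timescale stochastic approximation for bilevel optimisation problems in continuous-time models. arXiv:2206.06995, 2022.

Sharrock, L. and Kantas, N. Two-timescale stochastic gradient descent in continuous time with applications to joint online parameter estimation and optimal sensor placement. arXiv:2007.15998, 2020.

van der Vaart, A. W. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

Xiao, Q. and Chen, T. Unlocking global optimality in bilevel optimization: a pilot study. arXiv:2408.16087, 2024.

Zhang, Z., Yu, M., Velasquez, A., Bastian, N. D., and Liu, J. To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501, 2026.

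\endgroup
\end{document}
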